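# The Minimax Regret of Cross-Market Transfer in Contextual Joint Assortment-Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers at most $K$ of $N$ products in a target market and sets their prices. Demand is multinomial logit with $d$ features. The seller also observes $H$ source markets, each of whose parameters differs from the target's in at most $s_0$ coordinates. Chen, Chen and Zhang (2026) state the regret bound $\tilde O(Kd\sqrt{T/(1+H)}+Ks_0\sqrt T)$ for this problem. We prove that, for informative sources, $N\ge 2K$ and horizons above a polynomial threshold, the minimax regret is

$$
\tilde\Theta\left(\sqrt{\frac{dT}{1+H}}+\sqrt{\min\Big\{d,\frac{s_0N}{K}\Big\}\,T}\right).
$$

The first term improves the earlier one by a factor $K\sqrt d$. For bounded $N/K$, the second improves it by $K\sqrt{s_0}$. The dependence on $N/K$, absent from the earlier bound, is unavoidable. Our upper bound allows the sources to act adaptively and does not need their shifts to share a support. Our lower bound holds even with a common support and identically distributed covariates.

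## 1 Introduction

A firm that enters a new market can usually watch sales in markets where it already operates. Customers there resemble the new customers in most respects, but the firm does not know where they differ. It has to find out while choosing assortments and prices.

Chen, Chen and Zhang (2026), henceforth CCZ, formalized this problem under the multinomial logit (MNL) model. Their policy pools the sources, corrects the result with a Lasso, and acts optimistically. Soon afterwards, Zhang, Han, Shan, Blanchet and Zhou (2026) obtained the rate $\sqrt{dT}$, up to logarithms, with no source data. The CCZ bound improves on that rate only when $H\gg d$ and $s_0\ll\sqrt d$. This leaves a basic question:

> *By how much can related markets reduce the regret of joint assortment-pricing?*

### An Effective Dimension for Transfer

We show that transfer replaces $d$ in the single-market rate by

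$$
D:=\frac d{1+H}+\min\Big\{d,\frac{s_0N}{K}\Big\}.
$$

The first term is the estimation noise left after averaging the sources. The second is the cost of finding the shift. A shifted coordinate may affect only a few products in each catalog, and the seller can display only a fraction $K/N$ of the catalog at a time.

For example, let $N$ be bounded and $H=s_0=\sqrt d$. The CCZ rate is $d^{3/4}\sqrt T$, the single-market rate is $d^{1/2}\sqrt T$, and the minimax rate is $d^{1/4}\sqrt T$.

### Contributions

**First**, we build a source estimator whose error is a sparse vector, plus a vector of small $\ell_1$ norm, plus noise of order $(Hn)^{-1/2}$ in each fixed direction after $n$ periods (Theorem 1). It tolerates adaptive sources and source-specific supports.

**Second**, we give a policy with regret $\tilde O(\sqrt{DT}+d^{5/2})$ (Theorem 2). The main difficulty is that source noise makes the sparse model misspecified, and a direct regression analysis multiplies this noise by $\sqrt{N/K}$. We use regression only to set prices, where errors have a second-order cost. Assortments are chosen by a separate learner that tolerates misspecification.

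**Third**, we prove a matching lower bound (Theorem 3).

**Fourth**, when near-optimal target offers are themselves informative, we give a computationally simple greedy policy with no polynomial dependence on $N$ or $K$ (Theorem 4).

### 1.1 Related Work and What Is New

**Assortment and pricing in one market.** Wang (2012) solved the static problem. Erginbas, Courtade and Ramchandran (2025) proved regret $\tilde O(d\sqrt{KT})$ for the contextual problem. Zhang et al. (2026) proved $\tilde O(W\sqrt{dT\log N})$ for unit-norm features and parameter radius $W$. Our target-only mode follows their approach, which builds on Auer (2002) and Chu et al. (2011). We claim no novelty for that mode, and include its proof because $W$ can be of order $\sqrt d$ in the present normalization. The likelihood tools come from Bach (2010), Li, Lu and Zhou (2017) and Jun et al. (2021). Xu and Wang (2024), among others, exploit the second-order cost of pricing errors. Zhang and Luo (2024) study MNL assortment selection with general function classes.

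**Sparse bandits.** Polynomial dependence on the number of actions is known for sparse contextual bandits (Flynn, Olkhovskaya and Rognon-Vael, 2025). Our lower bound adapts the block construction of Lattimore and Szepesvári (2020, Chapter 24) and the informative but costly actions of Hao, Lattimore and Wang (2020).

**Transfer across markets.** Zhang, Chen and Yan (2025) study transfer for pricing alone. Bekci, Jasin and Uichanco (2026) study offline shrinkage between stores under MNL demand. Coordinatewise robust aggregation followed by a task-specific correction is due to Xu and Bastani (2021) and Huang et al. (2023).

**What is new.** We also borrow the decorrelation method of Deshpande et al. (2018), Maurey's sampling argument (Pisier, 1981), the tempered posterior (Zhang, 2006) and EXP4 (Auer et al., 2002). Our contribution is the minimax rate for the transfer problem. In particular, we show that source noise and search cost add rather than multiply, and that a common support does not change the rate.

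**Organization.** Section 2 gives the model, Section 3 the policy and Section 4 the results. Section 5 outlines the proofs and Section 6 concludes. Complete proofs are in the appendices.

## 2 The Multi-Market Problem

### 2.1 Demand and Revenue

Market $0$ is the target and markets $1,\dots,H$ are the sources. Market $h$ has an unknown parameter $\nu^{(h)}=(\theta^{(h)},\gamma^{(h)})\in\mathbb R^{2d}$. In period $t$, its item $i\in[N]$ has a covariate $x_{it}^{(h)}\in\mathbb R^d$. We drop indices that are clear from context.

A parameter and the current covariates determine a *table* $\beta=(a_i,b_i)_{i\le N}$, with $a_i=\langle x_i,\theta\rangle$ and $b_i=\langle x_i,\gamma\rangle$. An *offer* $A=(S,p)$ consists of a set with $|S|\le K\le N$ and prices in $[0,\bar P]$. Put

$$
w_i(p)=e^{a_i-b_ip},\qquad W=1+\sum_{i\in S}w_i(p_i),\qquad q_i=\frac{w_i(p_i)}W,\qquad q_0=\frac1W .
$$

The customer chooses $Y=i\in S\cup\{0\}$ with probability $q_i$. Expected revenue is $R(A;\beta)=\sum_{i\in S}p_iq_i$. Let $\mathcal F_t$ be the history of all markets through period $t$. Given $\mathcal F_{t-1}$ and the current covariates and offers, choices in different markets are independent.

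Write $z_i=(x_i,-p_ix_i)$ and $z_0=0$. The score and Fisher information of period $t$ are

$$
g_t(\nu)=z_Y-\sum_iq_i(\nu)z_i,\qquad I_t(\nu)=\operatorname{Cov}_{i\sim q(\nu)}(z_i).
$$

### 2.2 Regret

The seller sees $\mathcal F_{t-1}$ and the current target covariates, and then picks the target offer $A_t$. It does not control the sources. With $\beta_t$ the true target table and $R^*(\beta)=\max_AR(A;\beta)$,

$$
\operatorname{Regret}(T)=\mathbb E\sum_{t\le T}\big[R^*(\beta_t)-R(A_t;\beta_t)\big].
$$

### 2.3 Heterogeneity and Regularity

**Assumption 1 (Sparse shifts).** For each source, $\|\nu^{(h)}-\nu^{(0)}\|_0\le s_0$, where $0\le s_0\le 2d$.

**Assumption 2 (Regularity).** In all markets, $\|x_{it}^{(h)}\|_\infty\le1$ and $\|\nu^{(h)}\|_2\le1$. Target covariates are i.i.d. over items and periods, are independent of the past, and satisfy $\mathbb Exx^\top\succeq C_{\min}\mathrm{Id}$. The target table is *admissible*: $|a_i|\le B$ and $L_0\le b_i\le B$, where $0<L_0\le1\le B$.

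**Assumption 3 (Informative sources).** There is $\mu>0$ such that, for all $h\ge1$ and all $t$,

$$
\mathbb E\big[I_t^{(h)}(\nu^{(h)})\mid\mathcal F_{t-1}\big]\succeq\mu\,\mathrm{Id}.\tag{1}
$$

We take $\bar P=(B+1+\log K)/L_0$, a cap that never binds at the optimum. The seller knows $T$, $s_0$ and the constants above.

Assumption 1 is weaker than the common-support condition of CCZ. Assumption 2 follows from their conditions, with $B$ supplied by their lower bound on choice probabilities. We omit their requirement $\mathbb Ex=0$, which is incompatible with $\langle x,\gamma\rangle\ge L_0$.

CCZ do not list Assumption 3, but the proof of their pooled Fisher growth lemma uses an inequality of the form (1) in every market, including the target. Some such condition is necessary: if the sources offer nothing, the problem is the one with $H=0$.

### 2.4 The Static Optimum and Conventions

For every real $y$,

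$$
R(S,p)-y=\frac1W\Big[\sum_{i\in S}(p_i-y)w_i(p_i)-y\Big].\tag{2}
$$

The maximum of $(p-y)w_i(p)$ over $p\in\mathbb R$ is $f_i(y)=e^{a_i-1-b_iy}/b_i$, attained at $p=y+1/b_i$. Hence the optimal revenue over all real prices is the unique root of $y=\max_{|S|\le K}\sum_{S}f_i(y)$.

For an admissible table, this root satisfies $L_0ye^{L_0y}\le Ke^{B-1}$, so $y+1/L_0\le\bar P$. It therefore equals $R^*(\beta)$. An optimal offer, the *greedy offer* for $\beta$, uses the set $S(\beta)$ of the $K$ largest values $f_i(R^*(\beta))$ and the prices $p_i(\beta)=R^*(\beta)+1/b_i$. We define $p_i(\beta)$ in this way for all $i\in[N]$.

Let $\|\beta-\beta'\|=\max_i(|a_i-a_i'|+\bar P|b_i-b_i'|)$. The derivative of $R$ in the utility of item $i$ is $q_i(p_i-R)$, so

$$
|R(A;\beta)-R(A;\beta')|\le\bar P\|\beta-\beta'\|.\tag{3}
$$

In particular, the greedy offer for $\beta'$ loses at most $2\bar P\|\beta-\beta'\|$ under $\beta$. *Clipping* a table means projecting each entry onto its admissible range.

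Let $\ell=c_\ell\log(2dNT(1+H))$, where $c_\ell$ is a large absolute constant. A *logarithmic factor* is a number $C\ell^c$, with $c$ absolute and $C$ depending only on $(L_0,B,C_{\min},\mu)$. The symbols $\lesssim$ and $\tilde O$ hide such factors; thus $\bar P\lesssim1$.

"With high probability" (w.h.p.) means outside an event of probability at most $e^{-\ell}$ times a fixed polynomial in $dNT(1+H)$. We use polynomially many such events. For $c_\ell$ large, their union has probability at most $1/T$ and contributes at most $\bar P$ to regret.

## 3 Algorithmic Framework

The policy starts with a warm-up. It then runs in *transfer mode* if $H\ge1$ and $s_0N/K\le d$, and in *target-only mode* otherwise. Its tuning uses

$$
\chi_H(n)=\Lambda_1\Big(\frac1{\sqrt{Hn}}+\frac{d^{3/2}}n\Big),\qquad n_0=4\lceil\Lambda_0d^{5/2}\rceil .
$$

Here $\Lambda_1$, and then $\Lambda_0$, are chosen as sufficiently large logarithmic factors.

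### 3.1 Warm-Up

A *warm-up block* offers item 1 alone for $n_0$ periods, at independent prices uniform on $\{0,1\}$. Here $q_0q_1\ge e^{-2B}/4$, and the second-moment matrix of $(1,-p)$ has smallest eigenvalue above $1/6$. So these offers satisfy (1) with constant $e^{-2B}C_{\min}/24$. Decreasing $\mu$ if needed, we assume that they satisfy (1).

The *ridge estimate* on a set of periods minimizes their total negative log-likelihood plus $\|\nu\|_2^2/2$. Let $\check\nu$ be the ridge estimate on the first warm-up block, and let $\varrho=1/(4\bar P^2)$. The box $\mathcal B_t$ consists of the admissible tables whose entries are within $\varrho$ of the clipped period-$t$ table of $\check\nu$.

### 3.2 Decorrelate-then-Aggregate Estimation

Transfer mode runs in episodes $(n,2n]$, for $n=n_0,2n_0,4n_0,\dots$, truncated at $T$. At time $n$ it performs two steps.

**Step I. Decorrelation.** In each source, let $\tilde\nu$ and $\hat\nu$ be the ridge estimates on $(n/2,3n/4]$ and $(3n/4,n]$, respectively. Set $\alpha=16\ell/(\mu n)$ and $M_{3n/4}=\mathrm{Id}$, and define

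$$
M_t=M_{t-1}\big(\mathrm{Id}-\alpha I_t(\tilde\nu)\big),\qquad
\nu^{\rm dc}=\hat\nu+\alpha\sum_{3n/4<t\le n}M_{t-1}\,g_t(\hat\nu).
$$

This removes the first-order bias caused by adaptive offers, which would not average out over sources.

**Step II. Aggregation.** For each coordinate $j$, let $m_j$ be a median of the $H$ values $\nu_j^{{\rm dc},(h)}$. Project each value onto $[m_j-2\chi_1(n),\,m_j+2\chi_1(n)]$. Let $\nu^{\rm ag}_j$ be the average of the projections.

### 3.3 Separate Learners for Prices and Assortments

Let $\mathcal D$ be the set of vectors in $\mathbb R^{2d}$ with at most $3s_0$ nonzero entries, all in $(dT)^{-1}\mathbb Z\cap[-12d,12d]$. Then $\log|\mathcal D|\lesssim s_0$. For $\delta\in\mathcal D$, let $\beta_t^\delta$ be the table of $\nu^{\rm ag}+\delta$, projected entrywise onto $\mathcal B_t$.

If $s_0=0$, use the greedy offer for $\beta_t^0$. Otherwise set

$$
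\epsilon=\frac12\sqrt{\frac{s_0N}{Kn}}\le\frac12,\qquad\eta=\frac{K\epsilon}{5B^2\bar P^3N}.
$$

Start each episode with uniform distributions $\rho$ and $\pi$ on $\mathcal D$, and renormalize after each update. Each period is a price experiment with probability $\epsilon$, and a selection round otherwise.

**Price experiment.** Offer a uniformly random $K$-set at a common price, drawn uniformly from $\{R^*(\beta^0_t),\,R^*(\beta_t^0)+1\}$. Multiply $\rho(\delta)$ by the square root of the probability that $\beta_t^\delta$ assigns to the observed choice.

**Selection round.**

1. Draw $\hat\delta\sim\rho$. Put $\hat\beta=\beta_t^{\hat\delta}$ and $p=p(\hat\beta)$. Write $\hat w_i$, $\hat W(S)$ and $\hat R(S)$ for the quantities of Section 2.1 under $\hat\beta$ at these prices.
2. With probability $\epsilon$, let $S_t$ be a uniformly random $K$-set. Otherwise draw $\delta\sim\pi$ and let $S_t=S(\beta_t^\delta)$. Let $\varpi_i\ge\epsilon K/N$ be the overall probability that this step includes item $i$.
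3. Offer $(S_t,p)$, observe $Y$, and compute
$$
U_i=\frac{\mathbf 1\{i\in S_t\}}{\varpi_i}\,\hat W(S_t)\big(\mathbf 1\{Y=i\}-\hat w_i\mathbf 1\{Y=0\}\big),
$$
$$
\psi_t(S)=\hat R(S)+\frac1{\hat W(S)}\sum_{i\in S}\big(p_i-\hat R(S)\big)U_i .
$$
4. For every $\delta$, multiply $\pi(\delta)$ by $\exp\big(\eta\,\psi_t(S(\beta_t^\delta))\big)$.

### 3.4 Target-Only Mode

There are $L=\lceil\log_2T\rceil$ levels. Level $k$ keeps a set of periods $\Psi_k$, initialized with a fresh warm-up block of its own. Let $\hat\nu_k$ be the ridge estimate on $\Psi_k$. For a candidate offer $A$ with Fisher information $I(A;\cdot)$, define

$$
\operatorname{wd}_k(A)^2=\operatorname{tr}\Big[\Big(\mathrm{Id}+\sum_{s\in\Psi_k}I_s(\check\nu)\Big)^{-1}I(A;\check\nu)\Big],\qquad\Gamma=17\bar P\sqrt\ell .
$$

In each period, start with the set $\mathcal A_1$ of all offers. For $k=1,\dots,L$:

- If some $A\in\mathcal A_k$ has $\operatorname{wd}_k(A)>2^{-k}$, use an offer of largest width in $\mathcal A_k$, add the period to $\Psi_k$, and stop.
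- Otherwise let $\mathcal A_{k+1}$ contain the offers of $\mathcal A_k$ whose revenue under $\hat\nu_k$ is within $2\Gamma2^{-k}$ of the largest in $\mathcal A_k$.

If no level stops, use any offer in $\mathcal A_{L+1}$.

## 4 Theoretical Results

### 4.1 Error of the Source Estimator

**Theorem 1.** Suppose Assumptions 1–3 hold and $H\ge1$. At the start $n$ of any episode,

$$
\nu^{\rm ag}=\nu^{(0)}+\bar\xi+v^{\rm hv}+v^{\rm lt},
$$

where $|\langle u,\bar\xi\rangle|\le\chi_H(n)\|u\|_2$ w.h.p. for each fixed $u$. Moreover, w.h.p.,

$$
\|v^{\rm hv}\|_0\le2s_0,\qquad\|v^{\rm hv}\|_\infty\le4,\qquad\|v^{\rm lt}\|_1\le4s_0\chi_1(n),\qquad\|v^{\rm lt}\|_\infty\le2\chi_1(n).
$$

### 4.2 Upper Bound on Regret

**Theorem 2.** Under Assumptions 1–3, the policy of Section 3 satisfies, for every $T$,

$$
\operatorname{Regret}(T)\lesssim\sqrt{\frac{dT}{1+H}}+\sqrt{\min\Big\{d,\frac{s_0N}K\Big\}\,T}+d^{5/2}.
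$$

### 4.3 Lower Bound on Regret

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $d\ge18$, $N\ge2K$ and $T\ge d^3$. For every policy, some instance satisfying Assumptions 1–3 with $L_0=1/2$, $B=1$ and $C_{\min}=\mu=c$ has

$$
\operatorname{Regret}(T)\ge\begin{cases}c\sqrt{DT},&N\ge8\log d,\\[2pt] c\sqrt{DT/\log d},&\text{otherwise.}\end{cases}
$$

In this instance the shifts share a support of size at most $s_0$, and the sources use a fixed randomized policy. Covariates are i.i.d. across items, periods and markets, with $\mathbb Exx^\top\preceq c^{-1}\mathrm{Id}$.

For $d\ge18$ and $N\ge2K$, the two theorems give minimax regret $\tilde\Theta(\sqrt{DT})$ whenever $T\ge d^5/D$.

### 4.4 Targets That Explore Themselves

Call the target *self-exploring* if, whenever $\|\nu'-\nu^{(0)}\|_\infty\le1/d$, the greedy offer for the clipped table of $\nu'$ satisfies (1) in the target. This is the greedy counterpart of the target-side inequality used by CCZ.

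The *greedy transfer policy* uses the same warm-up and episodes. At time $n$, it also applies Step I to the target. It projects $\nu^{\rm ag}$ onto the $\ell_\infty$ ball of radius $4\chi_1(n)$ around $\nu^{{\rm dc},(0)}$. During the episode it uses the greedy offer for the clipped table of this projection. It needs only convex optimization, linear algebra and sorting, and it does not use $s_0$.

**Theorem 4.** Suppose Assumptions 1–3 hold, $H\ge1$, and the target is self-exploring. Then the greedy transfer policy has

$$
\operatorname{Regret}(T)\lesssim\sqrt{dT/(1+H)}+s_0\sqrt T+d^{5/2}.
$$

If the target covariates also satisfy $\mathbb E\exp(\langle x,u\rangle^2/\sigma^2)\le2$ for all unit vectors $u$, then $s_0\sqrt T$ can be replaced by $\sigma\sqrt{s_0T}$.

### 4.5 Implications

**When transfer helps.** Up to logarithms, transfer improves the worst-case order $\sqrt{dT}$ exactly when $H\gg1$ and $s_0N/K\ll d$. Sources beyond about $dK/(s_0N)$ bring no further gain.

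**How to read the constants.** The constants in the CCZ upper bound depend on a lower bound $\kappa$ for choice probabilities over a parameter ball of radius $r$. A single item at price zero shows that $r\|x\|_2\le\log(1/\kappa)$. Hence $d\le\log^2(1/\kappa)/(r^2C_{\min})$. Read literally, their constants can therefore absorb any function of $d$, including our additive $d^{5/2}$. All our comparisons treat their displayed rates as having dimension-free constants.

**The earlier upper bound.** Our first term is smaller by $K\sqrt d$, and our second is no larger whenever $N\le s_0K^3$. For large catalogs, the earlier rate is not attainable in general. Take $K=s_0=1$, $N=d$, $H=d^2$ and $T=d^3$, with $d$ large. That rate is then $\tilde O(\sqrt T)$, while Theorem 3 gives $\Omega(\sqrt{dT})$. Theorem 4 gives a condition under which $N$ does drop out.

**The earlier lower bound.** CCZ state a lower bound containing the term $s_0\sqrt{KT}$. With $s_0=K=d$, this exceeds Theorem 2 for large $d$ and $T=d^5$. So it cannot hold with a dimension-free constant under Assumption 2 when $N$ is polynomial in $d$.

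## 5 Outline of the Proofs

**Upper bound.** By Theorem 1 and a sampling argument, some $\delta^\circ\in\mathcal D$ predicts all utilities in an episode to within roughly $\tau=\sqrt{(d/H+s_0)/n}$. The assortment learner competes with the assortments of $\delta^\circ$, at cost $\sqrt{s_0Nn/K}$. Those assortments lose about $n\tau$. The error of the price learner enters only through its square, both in revenue and in the bias of $\psi_t$. Consequently $N/K$ multiplies $n\tau^2$, which does not grow with $n$.

**Lower bound.** We hide one slightly better product type in each of about $s_0$ blocks of about $N/K$ types. Finding these types requires testing about $s_0N/K$ of them. Additional products with dense features keep the covariates well conditioned, but selling them loses too much revenue. A rotated version of the construction gives the term $d/(1+H)$.

## 6 Conclusion and Open Problems

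The value of transfer is governed by $D=d/(1+H)+\min\{d,s_0N/K\}$. Our bounds match up to logarithms, and only for $T\ge d^5/D$; we do not determine the rate at shorter horizons. The general policy needs $s_0$ and enumerates a set of size $(dT)^{O(s_0)}$. We do not know whether its rate is attainable in polynomial time without self-exploration.

## Appendix A. Proof of Theorem 1

We use Freedman's (1975) inequality in the following form. Suppose a martingale starts at zero and has increments bounded by $b$ in absolute value. Then the probability that its final absolute value exceeds $\sqrt{2V\ell}+b\ell$ while its predictable variation is at most $V$ is at most $2e^{-\ell}$.

For an offer, let $\operatorname{osc}(v)=\max_{i,j\in S\cup\{0\}}\langle z_i-z_j,v\rangle$. Note that $\|z_i-z_j\|_2\le3\bar P\sqrt d$. Replacing $\nu$ by $\nu+v$ changes each $q_i$ by a factor within $e^{\pm\operatorname{osc}(v)}$. Since a variance is a minimum of weighted sums of squares,

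$$
e^{-\operatorname{osc}(v)}I(\nu)\preceq I(\nu+v)\preceq e^{\operatorname{osc}(v)}I(\nu).\tag{4}
$$

If $q'$ arises from $q$ by adding $u_i\in[-1,1]$ to the utilities, with $u_0=0$, then

$$
\mathrm{KL}(q\|q')=\log\mathbb E_qe^{u}-\mathbb E_qu\le\mathbb E_q(e^u-1-u)\le\sum_iq_iu_i^2.\tag{5}
$$

### A.1 The Ridge Estimate

**Lemma 5.** Let $\hat\nu$ be the ridge estimate on $m\le T$ periods of a market with parameter $\nu$. Put $J=\mathrm{Id}+\sum_sI_s(\nu)$ and $\zeta=3\bar P\sqrt{d/\lambda_{\min}(J)}$.

(a) If the periods are consecutive, satisfy (1), and $m\ge n_0/4$, then w.h.p. $\lambda_{\min}(J)\ge\mu m/2$ and $\|\hat\nu-\nu\|_J\lesssim\sqrt d$.

(b) If the covariates and offers are fixed and $\zeta\le1/(20\sqrt{d\ell})$, then for each fixed $u$, w.h.p., $|\langle u,\hat\nu-\nu\rangle|\le6\sqrt\ell\,\|u\|_{J^{-1}}$.

*Proof.* Let $g=\sum_sg_s(\nu)-\nu$, $\Xi=\|g\|_{J^{-1}}$ and $\omega=\max_s\operatorname{osc}_s(\hat\nu-\nu)$. The first-order condition is $\bar J(\hat\nu-\nu)=g$, where $\bar J$ averages the Hessian over the segment from $\nu$ to $\hat\nu$. By (4),

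$$
\frac{1-e^{-\omega}}\omega J\preceq\bar J\preceq e^\omega J,
$$

with the ratio read as $1$ at $\omega=0$. Also $\omega\le\zeta\|\hat\nu-\nu\|_J$. Together these give $1-e^{-\omega}\le\zeta\Xi$. So if $\zeta\Xi\le1/4$, then $e^\omega\le4/3$ and

$$
\|\hat\nu-\nu\|_J\le2\Xi,\qquad\|\hat\nu-\nu-J^{-1}g\|_J\le(e^\omega-1)\Xi\le2\omega\Xi.\tag{6}
$$

(a) By Azuma's inequality, w.h.p. every entry of $g$ and of $\sum_s(I_s-\mathbb E[I_s\mid\mathcal F_{s-1}])$ is $\lesssim\sqrt m$ in absolute value. The latter matrix then has norm $\lesssim d\sqrt m$, which is at most $\mu m/2$ by the choice of $n_0$. This proves the eigenvalue bound. It follows that $\Xi\lesssim\sqrt d$ and $\zeta\Xi\lesssim d/\sqrt m$. The choice of $n_0$ makes $\zeta\Xi\le1/4$, so (6) applies.

(b) The terms $\langle u,J^{-1}g_s(\nu)\rangle$ are independent and centered. They are bounded by $\zeta\|u\|_{J^{-1}}$ and have total variance at most $\|u\|^2_{J^{-1}}$. Since $\|\nu\|_{J^{-1}}\le1$, w.h.p.

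$$
|\langle u,J^{-1}g\rangle|\le3\sqrt\ell\,\|u\|_{J^{-1}}.
$$

Applying this to the columns of $J^{1/2}$ gives $\Xi\le3\sqrt{2d\ell}$, so $\zeta\Xi\le1/4$. Applying it to all differences $z_i-z_j$ in the data, and using (6), gives $\omega\le3\zeta\sqrt\ell+2\omega\zeta\Xi$. Thus $\omega\le6\zeta\sqrt\ell$, and the remainder in (6) is at most $3\sqrt\ell$. ∎

By part (a) and the choice of $n_0$, w.h.p.

$$
\|\check\nu-\nu^{(0)}\|_1\le\varrho,\quad\text{and hence}\quad\beta_t\in\mathcal B_t\text{ for all }t.\tag{7}
$$

### A.2 Decorrelation

**Lemma 6.** Suppose $H'$ markets satisfy (1) on $(n/2,n]$. Let $\bar\xi$ be the average of their errors $\xi^{(h)}=\nu^{{\rm dc},(h)}-\nu^{(h)}$. For each fixed $u$, w.h.p., $|\langle u,\bar\xi\rangle|\le\chi_{H'}(n)\|u\|_2$.

*Proof.* Let $\|u\|_2=1$ and first consider one market. Sums run over $(3n/4,n]$. Put $v=\hat\nu-\nu$ and $\tilde I_t=I_t(\tilde\nu)$. Let $\bar I_t$ be the average of $I_t$ over the segment from $\nu$ to $\hat\nu$.

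By Lemma 5(a), w.h.p. both ridge estimates have $\ell_2$ error $\lesssim\sqrt{d/n}$. Their errors therefore have oscillation $\lesssim d/\sqrt n$ on every possible offer. By (4) and the choice of $n_0$,

$$
\tfrac12I_t(\nu)\preceq\tilde I_t\preceq2I_t(\nu),\qquad\pm(\tilde I_t-\bar I_t)\preceq\omega'\tilde I_t,\qquad\sum_t\|v\|^2_{\tilde I_t}\lesssim d,\tag{8}
$$

where $\omega'\lesssim d/\sqrt n$. The first relation needs only the accuracy of $\tilde\nu$, which is an event in $\mathcal F_{3n/4}$.

Let $u_t=M_t^\top u$, so that $u_t=(\mathrm{Id}-\alpha\tilde I_t)u_{t-1}$. We have $g_t(\hat\nu)=g_t(\nu)-\bar I_tv$ and $\alpha\sum_tM_{t-1}\tilde I_t=\mathrm{Id}-M_n$. Therefore

$$
\langle u,\nu^{\rm dc}-\nu\rangle=\alpha\sum_t\langle u_{t-1},g_t(\nu)\rangle+\langle u_n,v\rangle+\alpha\sum_t\langle u_{t-1},(\tilde I_t-\bar I_t)v\rangle.\tag{9}
$$

Since $n\ge n_0$, we have $\alpha\tilde I_t\preceq\mathrm{Id}$. It follows that

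$$
\|u_t\|_2^2\le\|u_{t-1}\|_2^2-\alpha\|u_{t-1}\|_{\tilde I_t}^2,\qquad\text{so}\qquad\alpha\sum_t\|u_{t-1}\|^2_{\tilde I_t}\le1.\tag{10}
$$

*Second term of (9).* When $\tilde\nu$ is accurate, (1), (8) and (10) give

$$
\mathbb E\big[\|u_n\|_2^2\mid\mathcal F_{3n/4}\big]\le(1-\alpha\mu/2)^{n/4}\le e^{-2\ell}.
$$

By Markov's inequality, the second term is $\lesssim1/n$ w.h.p.

*Third term.* By Cauchy–Schwarz, (8) and (10), its absolute value is at most $\omega'(\alpha\sum_t\|v\|^2_{\tilde I_t})^{1/2}\lesssim d^{3/2}/n$.

*First term.* Average it over the $H'$ markets. In each period, reveal all covariates and offers, and then reveal the choices one market at a time. Each $u_{t-1}$ is predictable, so the average is a martingale. Its increments are at most $3\alpha\bar P\sqrt d/H'$. On (8), its predictable variation is at most $2\alpha/H'$, by (10). Freedman's inequality bounds it by $\tilde O((H'n)^{-1/2}+\sqrt d/n)$.

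Adding the three bounds proves the lemma, for $\Lambda_1$ large enough. ∎

### A.3 Aggregation

Write $\chi=\chi_1(n)\le1$. Lemma 6 with $H'=H$ gives the claim about $\bar\xi$. With $H'=1$, it gives $\|\xi^{(h)}\|_\infty\le\chi$ for all $h$, w.h.p.

Let $\phi_j$ be the fraction of sources shifted in coordinate $j$. Then $\sum_j\phi_j\le s_0$. Call $j$ *heavy* if $\phi_j\ge1/2$, and *light* otherwise. Let $v^{\rm hv}$ and $v^{\rm lt}$ be the restrictions of $\nu^{\rm ag}-\nu^{(0)}-\bar\xi$ to the heavy and light coordinates.

There are at most $2s_0$ heavy coordinates. Projection moves each value toward the median, so $|\nu^{\rm ag}_j|\le1+\chi$. Hence $\|v^{\rm hv}\|_\infty\le4$.

For light $j$, a strict majority of the values lie within $\chi$ of $\nu_j^{(0)}$, so the median does too. The values of unshifted sources are therefore unchanged by the projection. Every projected value lies within $3\chi$ of $\nu^{(0)}_j$, and so within $4\chi$ of $\nu_j^{(0)}+\xi_j^{(h)}$. Thus $|v_j^{\rm lt}|\le4\phi_j\chi$, which gives both bounds on $v^{\rm lt}$. ∎

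## Appendix B. Proof of Theorem 2

All warm-up blocks together cost $\lesssim d^{5/2}$. Sections B.1–B.4 treat transfer mode, and Section B.5 treats target-only mode.

### B.1 A Sparse Comparator

**Lemma 7.** W.h.p. there is $\delta^\circ\in\mathcal D$, determined by the instance, $\mathcal F_n$ and the episode's target covariates, such that for all $t$ in the episode

$$
\|\beta_t^{\delta^\circ}-\beta_t\|\le\tau_n,\qquad\text{where }\tau_n\lesssim\sqrt{\frac{d/H+s_0}n}+\frac{d^2}n.
$$

*Proof.* Let $\mathcal U$ contain the at most $2NT$ vectors $(x_{it},0)$ and $(0,x_{it})$ of the episode. They are independent of $\mathcal F_n$. By Theorem 1, w.h.p. $|\langle u,\bar\xi\rangle|\le\sqrt d\,\chi_H(n)$ for all $u\in\mathcal U$.

If $v^{\rm lt}=0$, set $v'=0$. Otherwise draw $s_0$ independent coordinates $j$, with probabilities $|v^{\rm lt}_j|/\|v^{\rm lt}\|_1$. Let $v'$ be the average of the vectors $\|v^{\rm lt}\|_1\operatorname{sign}(v_j^{\rm lt})e_j$. Then $\mathbb Ev'=v^{\rm lt}$. By Hoeffding's inequality and a union bound, some realization satisfies

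$$
|\langle u,v'-v^{\rm lt}\rangle|\le\|v^{\rm lt}\|_1\sqrt{2\ell/s_0}\lesssim\sqrt{s_0}\,\chi_1(n)\qquad\text{for all }u\in\mathcal U.
$$

The vector $-v^{\rm hv}-v'$ has at most $3s_0$ nonzero entries, each of size at most $4+4s_0\le12d$. Round it to $\delta^\circ\in\mathcal D$, with $\ell_1$ error at most $1/T$. These three bounds control the table of $\nu^{\rm ag}+\delta^\circ$. By (7), projection onto $\mathcal B_t$ does not increase the error in any entry. ∎

If $s_0=0$, Lemma 7 and (3) already give the theorem in transfer mode. Assume now that $s_0\ge1$, so $N/K\le d$. Condition on $\mathcal F_n$ and the episode's target covariates, on the event that (7) and Lemma 7 hold. The policy uses no new source data during the episode, and $\delta^\circ$ is now fixed.

### B.2 Second-Order Estimates

Fix a period. Write $R^*=R^*(\beta_t)$, and let $f_i=f_i(R^*)$ under the true table. Then

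$$
\sum_{i\in S}f_i\le R^*\lesssim1\quad(|S|\le K),\qquad\sum_{i\le N}f_i\le\frac NKR^*.\tag{11}
$$

For $\hat\beta\in\mathcal B_t$, define

$$
\Delta_i=|\hat a_i-a_i|+\bar P|\hat b_i-b_i|\le1/\bar P,\qquad\mathcal E_t(\hat\beta)=\sum_{i\le N}f_i\Delta_i^2 .
$$

By (3), $|R^*(\hat\beta)-R^*|\le1$. So all greedy prices of tables in $\mathcal B_t$, and both experimental prices, lie in $[0,\bar P]$ and within $1+1/L_0$ of $R^*$.

At any such price, $w_i=b_if_ie^{1-b_i(p_i-R^*)}$. Thus $w_i$ and $\hat w_i$ are within constant factors of $f_i$, and $|w_i-\hat w_i|\lesssim f_i\Delta_i$. By (11) and Cauchy–Schwarz, for all $|S|\le K$,

$$
W(S),\ \hat W(S)\lesssim1,\qquad\sum_{i\in S}|w_i-\hat w_i|\lesssim\sqrt{\mathcal E_t(\hat\beta)}.\tag{12}
$$

Applying (2) under both tables with $y=\hat R(S)$ gives the exact identity

$$
R(S)-\hat R(S)=\frac1{W(S)}\sum_{i\in S}\big(p_i-\hat R(S)\big)(w_i-\hat w_i).\tag{13}
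$$

**Lemma 8.** In a selection round, condition on the past and on $\hat\beta$. Write $S^\delta=S(\beta^\delta_t)$ and $\mathcal E=\mathcal E_t(\hat\beta)$. Then:

(a) $R^*-R(S^{\delta^\circ},p)\lesssim\tau_n+\mathcal E$.

(b) $|\mathbb E\psi_t(S)-R(S,p)|\lesssim\mathcal E$ for every $|S|\le K$.

(c) $\eta|\psi_t(S)|\le1$ for every $|S|\le K$, and $\mathbb E\sum_\delta\pi(\delta)\psi_t(S^\delta)^2\lesssim N/K$.

*Proof.* (a) Let $S=S^{\delta^\circ}$. By (2) and $W\ge1$,

$$
R^*-R(S,p)\le\Big[R^*-\sum_Sf_i\Big]+\sum_S\big[f_i-(p_i-R^*)w_i(p_i)\big].
$$

Let $A^\circ$ be the greedy offer for $\beta_t^{\delta^\circ}$. By (2), the first bracket is at most $W(A^\circ)(R^*-R(A^\circ))$. This is $\lesssim\tau_n$, by (3) and (12).

The $i$th remaining term equals $f_i(1-(1+u_i)e^{-u_i})$, where $u_i=b_i(p_i-p_i(\beta_t))$ is bounded by a constant. It is therefore $\lesssim f_iu_i^2$. Applying (12) and (13) to the greedy offers for $\beta_t$ and $\hat\beta$ gives $|R^*(\hat\beta)-R^*|\lesssim\sqrt{\mathcal E}$. Hence $u_i^2\lesssim\mathcal E+\Delta_i^2$. Summing with (11) proves (a).

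(b) Given $S_t\ni i$, the variable $\mathbf 1\{Y=i\}-\hat w_i\mathbf 1\{Y=0\}$ has mean $(w_i-\hat w_i)/W(S_t)$. So

$$
\mathbb EU_i=(w_i-\hat w_i)k_i,\qquad k_i=\mathbb E\big[\hat W(S_t)/W(S_t)\mid i\in S_t\big].
$$

By (13),

$$
\mathbb E\psi_t(S)-R(S,p)=\sum_{i\in S}\big(p_i-\hat R(S)\big)(w_i-\hat w_i)\Big[\frac{k_i}{\hat W(S)}-\frac1{W(S)}\Big].
$$

By (12), both $|k_i-1|$ and $|1/\hat W(S)-1/W(S)|$ are $\lesssim\sqrt{\mathcal E}$. A second use of (12) proves (b).

(c) At the prices $p(\hat\beta)$, we have $\hat w_i=\hat b_i\hat f_i(R^*(\hat\beta))$. So $\hat W(S)\le1+B\bar P\le2B\bar P$ for all $|S|\le K$. With $\varpi_i\ge\epsilon K/N$, this gives $|\psi_t|\le5B^2\bar P^3N/(K\epsilon)=1/\eta$.

For the second moment, note that

$$
|\psi_t(S)|\lesssim1+\sum_{i\in S}\frac{\mathbf 1\{Y=i\}}{\varpi_i}+\sum_{i\in S\cap S_t}\frac{\hat w_i}{\varpi_i}.
$$

At most one term of the first sum is nonzero, and $\mathbb P(Y=i)\le\varpi_iw_i$. So its second moment is at most $\sum_Sw_i/\varpi_i$. By Cauchy–Schwarz, the second sum has second moment at most $(\sum_S\hat w_i)\sum_S\hat w_i/\varpi_i$. Thus $\mathbb E\psi_t(S)^2\lesssim1+\sum_Sf_i/\varpi_i$.

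Finally, $\pi\{\delta:i\in S^\delta\}\le\varpi_i/(1-\epsilon)\le2\varpi_i$. Averaging over $\pi$ and using (11) proves (c). ∎

### B.3 The Price Learner

**Lemma 9.** With $\rho_t$ the value of $\rho$ at the start of period $t$,

$$
\mathbb E\sum_t\sum_\delta\rho_t(\delta)\,\mathcal E_t(\beta_t^\delta)\lesssim\frac NK\Big(\frac{s_0}\epsilon+n\tau_n^2\Big).
$$

*Proof.* Consider an experimental offer and a table $\hat\beta\in\mathcal B_t$. Let $u_i$ be the resulting utility errors, with $u_0=0$. Then $\log(\hat q_i/q_i)$ lies in $[-1,1]$ and equals $u_i$ minus a number independent of $i$. For an absolute constant $c>0$,

$$
\mathsf h^2:=1-\sum_i\sqrt{q_i\hat q_i}\ \ge\ c\sum_iq_i\log^2\frac{\hat q_i}{q_i}\ \ge\ c\operatorname{Var}_q(u)\ \ge\ c\,q_0\sum_{i\in S}q_iu_i^2 .
$$

The last step is Cauchy–Schwarz. By (12), $\sum_Sf_iu_i^2\lesssim\mathsf h^2$.

The error $u_i$ is affine in price, and the two experimental prices differ by one. So $\Delta_i^2$ is $\lesssim$ the sum of the two values of $u_i^2$. Each item is offered with probability $K/N$. Averaging over the offer gives

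$$
\mathcal E_t(\hat\beta)\lesssim(N/K)\,\mathbb E\mathsf h^2.\tag{14}
$$

Now let $Z_t=|\mathcal D|^{-1}\sum_\delta\prod_s\sqrt{q_s^\delta(Y_s)/q_s(Y_s)}$, where the product runs over the episode's experiments through period $t$. Since $\log y\le y-1$,

$$
\mathbb E\log(Z_t/Z_{t-1})\le-\epsilon\,\mathbb E\sum_\delta\rho_t(\delta)\,\mathsf h_t^2(\delta),
$$

where $\mathsf h_t^2(\delta)$ is averaged over the experimental offer. On the other hand, keep only the term $\delta^\circ$ in $Z$ and use (5). At the end of the episode, this gives

$$
\mathbb E\log Z\ge-\log|\mathcal D|-\epsilon n\tau_n^2/2.
$$

Sum the previous inequality over $t$, compare the two bounds, and apply (14). ∎

### B.4 Summing over Episodes

We use the standard exponential-weights argument. By Lemma 8(c) and $e^y\le1+y+y^2$ for $y\le1$, the logarithm of the total unnormalized weight increases in a selection round by at most $\sum_\delta\pi_t(\delta)[\eta\psi_t(S_t^\delta)+\eta^2\psi_t(S^\delta_t)^2]$. Comparing the total with the weight of $\delta^\circ$ gives

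$$
\sum_t\Big[\psi_t(S_t^{\delta^\circ})-\sum_\delta\pi_t(\delta)\psi_t(S_t^\delta)\Big]\le\frac{\log|\mathcal D|}\eta+\eta\sum_t\sum_\delta\pi_t(\delta)\psi_t(S_t^\delta)^2,
$$

where $t$ runs over selection rounds. The right side has expectation $\lesssim s_0N/(K\epsilon)+\epsilon n$.

Lemma 8(b) replaces $\psi_t$ by true revenue, and Lemma 8(a) compares $\delta^\circ$ with the optimum. Lemma 9 bounds the sum of the resulting errors $\mathcal E_t$. Experiments and uniformly drawn assortments cost at most $2\epsilon n\bar P$. The regret of the episode is therefore

$$
\lesssim\epsilon n+\frac{s_0N}{K\epsilon}+n\tau_n+\frac NKn\tau_n^2 .
$$

The first two terms are $\lesssim\sqrt{s_0Nn/K}$. The third is $\lesssim\sqrt{(d/H+s_0)n}+d^2$. The fourth is $\lesssim d\,(d+d^4/n_0)\lesssim d^{5/2}$. Summing over the doubling episodes proves the theorem in transfer mode.

### B.5 Target-Only Mode

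Here $D\ge d$, so it suffices to bound the regret after the warm-up blocks by $\tilde O(\sqrt{dT})$. On (7), inequality (4) shows that Fisher information at $\check\nu$ and at $\nu^{(0)}$ agree within a factor of 2.

*Independence.* Generate the choices of each level from its own independent array of random variables. The widths at level $k$ do not use the choices of that level. By induction on $k$, the set $\Psi_k$ and its offers are determined by the covariates, the warm-up prices, $\check\nu$ and the arrays of lower levels. Conditional on these, level $k$ has a fixed design.

Its warm-up block gives $\lambda_{\min}(J)\ge\mu n_0/2$ w.h.p., an event that depends only on the design. Then $\zeta\le1/(20\sqrt{d\ell})$, and Lemma 5(b) applies in every period.

*Confidence bounds.* Put $v=\hat\nu_k-\nu^{(0)}$. For each pair $i,j\in[N]\cup\{0\}$, the differences $z_i-z_j$ over all prices lie in a subspace of dimension at most four. Apply Lemma 5(b) to a $J^{-1}$-orthonormal basis of each subspace. W.h.p., for all pairs and prices,

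$$
|\langle z_i-z_j,v\rangle|\le12\sqrt\ell\,\|z_i-z_j\|_{J^{-1}}\le0.6 .
$$

Hence, for every offer $A$,

$$
\|v\|^2_{I(A;\nu^{(0)})}=\tfrac12\sum_{i,j}q_iq_j\langle z_i-z_j,v\rangle^2\le144\,\ell\operatorname{tr}\big(J^{-1}I(A;\nu^{(0)})\big)\le576\,\ell\operatorname{wd}_k(A)^2.
$$

The derivative of revenue in direction $v$ is $\operatorname{Cov}(p_Y,\langle z_Y,v\rangle)$, with $p_0=0$. Its absolute value is at most $(\bar P/2)\|v\|_{I(A)}$. By (4), $I(A)$ grows by at most a factor of 2 along the segment from $\nu^{(0)}$ to $\hat\nu_k$. So the revenue error is at most $\Gamma\operatorname{wd}_k(A)$.

*Regret.* It follows that an optimal offer is never eliminated, and that each offer in $\mathcal A_k$ has regret at most $8\Gamma2^{-k}$. Let $T_k$ count the periods added to $\Psi_k$. Each multiplies $\det(\mathrm{Id}+\sum_{\Psi_k}I_s(\check\nu))$ by at least $1+4^{-k}$. The logarithm of this determinant is $\lesssim d$, so $T_k\lesssim d4^k$.

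Level $k$ therefore costs $\lesssim2^{-k}\sqrt{T_k}\sqrt T\lesssim\sqrt{dT}$. Periods that pass all levels cost at most $4\Gamma$ in total. Summing over the $L\lesssim1$ levels completes the proof. ∎

## Appendix C. Proof of Theorem 3

In this appendix, $c$ denotes positive absolute constants.

### C.1 The Instances

Choose integers $k\ge1$ and $G$ with $9\le G\le9N/(2K)$ and $m:=kG\le d-2$. Let $u_1,\dots,u_m\in\{0,\pm1\}^{d-2}$ be orthogonal, with common squared length $M$. We use two designs.

- *Coordinate design:* the $u_j$ are standard basis vectors, and $M=1$.
- *Hadamard design:* $M\in[16,d-2]$ is a power of two, $G=9$ and $k=\lfloor M/9\rfloor$. The $u_j$ are rows of a Hadamard matrix of order $M$, padded with zeros.

In both designs $M\le2m$. Each covariate $x=(1,x_2,x')$ is drawn independently as follows.

- With probability $1/4$, it is a *probe* $(1,1,x')$, with $x'$ uniform on $\{\pm1\}^{d-2}$.
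- For each $j\le m$, with probability $K/(6kN)$, it has *type $j$* and equals $(1,0,u_j)$. These probabilities sum to $GK/(6N)\le3/4$.
- Otherwise it equals $(1,0,0)$.

For $v=(v_1,v_2,v')$,

$$
\mathbb E\langle x,v\rangle^2=\tfrac14\big[(v_1+v_2)^2+\|v'\|^2\big]+\tfrac34\,\mathbb E\big[(v_1+\langle x',v'\rangle)^2\mid\text{non-probe}\big].
$$

For a non-probe, $\langle x',v'\rangle$ has second moment at most $(M/m)\|v'\|^2\le2\|v'\|^2$. This bounds the display above by a constant times $\|v\|^2$. Using $(v_1+y)^2\ge(v_1^2/2-y^2)/10$, the display is also at least

$$
\tfrac14(v_1+v_2)^2+\tfrac3{80}v_1^2+\tfrac1{10}\|v'\|^2\ge c\|v\|^2 .
$$

**Prior.** Split the types into $k$ blocks of size $G$. Independently, each block is *inactive* with probability $1/2$. Otherwise one uniformly chosen type in it is *good*. For a number $\vartheta\in(0,1/(4k)]$, set

$$
\theta^{(0)}=\Big(0,\,-\tfrac12,\ \frac\vartheta M\sum_{j\text{ good}}u_j\Big),\qquad\gamma^{(0)}=\big(\tfrac12,0,0\big).
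$$

Then $\|\nu^{(0)}\|_2\le1$ and $b_i=1/2$. Good items have $a_i=\vartheta$, other non-probes have $a_i=0$, and probes have $a_i\in[-3/4,-1/4]$.

The sources are either *identical* to the target or *blank*, meaning that they have no good types. Each source offers item 1 alone, at a price uniform on $\{0,1\}$. As in Section 3.1, Assumption 3 holds with an absolute constant.

Fix a policy, and let $\mathcal R$ be its regret averaged over the prior. Let $\bar{\mathbb P}$ be the law of all observations under the prior. Let $\mathbb P_j$ be their law given that type $j$ is good, and $\mathbb Q_j$ their law given that its block is inactive. Define

$$
\mathcal K=\frac1m\sum_j\mathrm{KL}(\mathbb Q_j\|\mathbb P_j).
$$

### C.2 From Information to Regret

**Lemma 10.** If $\mathcal K\le1/72$, then $\mathcal R\ge c\vartheta T$.

*Proof.* By (2), the best revenue of a set $S$ is $\varphi(Z)$, where $Z=\sum_Se^{a_i}\le2K$ and $\varphi=2Ze^{-1-\varphi/2}$. Its derivative

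$$
\varphi'(Z)=\frac{2e^{-1-\varphi/2}}{1+\varphi/2}=\frac{\varphi}{Z(1+\varphi/2)}
$$

is decreasing. So it is at least $\varphi'(2K)\ge c/K$ on $[0,2K]$.

Let $X_t$ count the good items in the catalog, and $O_t$ those offered. Putting a good item into an empty slot, or in place of an item that is not good, raises $Z$ by at least $\vartheta$. So the regret in period $t$ is at least

$$
\frac{c\vartheta}K\big(\min\{K,X_t\}-O_t\big).\tag{15}
$$

Put $\lambda=\mathbb EX_t=K/12$. The number of active blocks has second moment at most $k^2/2$, so $\mathbb EX_t(X_t-1)\le2\lambda^2$. For nonnegative integers, $(X-K)_+\le X(X-1)/(2K)$. Hence $\mathbb E\min\{K,X_t\}\ge11\lambda/12$.

Let $\pi_{tj}$ be the posterior probability that type $j$ is good, given $\mathcal F_{t-1}$. The prior probability is $\pi_0=1/(2G)$. The current covariates and the policy's randomization are independent of the past and of the parameter. Therefore

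$$
\mathbb EO_t\le K\pi_0+\frac K{6k}\sum_j\mathbb E(\pi_{tj}-\pi_0)_+\le\frac23\lambda+\frac\lambda m\sum_j\mathrm{TV}(\mathbb P_j,\bar{\mathbb P}).
$$

The second step uses $G\ge9$ and the fact that $\pi_{tj}/\pi_0$ is the density of $\mathbb P_j$ with respect to $\bar{\mathbb P}$ on $\mathcal F_{t-1}$.

We have $\bar{\mathbb P}=\frac12\mathbb Q_j+\frac1{2G}\sum_{j'}\mathbb P_{j'}$, where $j'$ runs over the block of $j$. The triangle inequality, Pinsker's inequality and Jensen's inequality give

$$
\frac1m\sum_j\mathrm{TV}(\mathbb P_j,\bar{\mathbb P})\le\frac3{2m}\sum_j\mathrm{TV}(\mathbb P_j,\mathbb Q_j)\le\frac32\sqrt{\mathcal K/2}\le\frac18 .
$$

So $\mathbb E[\min\{K,X_t\}-O_t]\ge\lambda/8$. Substituting in (15) proves the lemma. ∎

### C.3 Bounding the Information

Making type $j$ good in an inactive block changes the utility of an item by $\vartheta\langle x',u_j\rangle/M$. By convexity of KL, we may condition on the other blocks. The chain rule and (5) then bound $\mathrm{KL}(\mathbb Q_j\|\mathbb P_j)$ by the expected sum of $q_i\vartheta^2\langle x_i',u_j\rangle^2/M^2$ over offered items, given that the block is inactive.

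That event has probability $1/2$, so removing the conditioning costs at most a factor of 2. Thus

$$
\mathcal K\le\frac{2\vartheta^2}m\,\mathbb E\sum_t\sum_h\sum_{i\in S_t^{(h)}}q_{it}^{(h)}\,\iota(x^{(h)}_{it}),\qquad\iota(x)=\frac1{M^2}\sum_j\langle x',u_j\rangle^2.\tag{16}
$$

Here $h$ runs over the markets whose parameter depends on the prior draw. Non-probes have $\iota\le1$. Probes have $\iota\le1$ in the Hadamard design, by Bessel's inequality, and $\iota=m$ in the coordinate design.

### C.4 Three Choices of Parameters

In each case below, $\vartheta\le\frac1{50}\sqrt{m/T}$. Since $T\ge d^3$, the requirement $k\vartheta\le1/4$ holds.

**(i) Shared coordinates.** Use identical sources and the Hadamard design, with $M$ the largest power of two not exceeding $d-2$. Take $\vartheta=\frac1{50}\sqrt{m/((1+H)T)}$. By (16), $\mathcal K\le2/2500$. Lemma 10 gives $\mathcal R\ge c\sqrt{dT/(1+H)}$.

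**(ii) Estimating the shift.** Suppose $s_0\ge16$. Use blank sources and the Hadamard design, with $M$ the largest power of two not exceeding $\min\{s_0,d-2\}$. The shifts share a support of size at most $M$. With $\vartheta=\frac1{50}\sqrt{m/T}$, the same argument gives $\mathcal R\ge c\sqrt{\min\{s_0,d\}T}$.

**(iii) Finding the shift.** Suppose $s_0\ge1$. Use blank sources and the coordinate design, with

$$
m_*=\min\Big\{d-2,\ \frac{9s_0N}{2K},\ 9e^{N/8}\Big\},\qquad G=\Big\lfloor\min\Big\{m_*,\frac{9N}{2K}\Big\}\Big\rfloor,\qquad k=\min\{s_0,\lfloor m_*/G\rfloor\}.
$$

Then $G\ge9$ and $m_*/2\le m\le m_*$. The shifts share a support of size at most $k\le s_0$. Take $\vartheta=\frac1{50}\sqrt{m/T}$.

Suppose a catalog contains at least $K$ non-probes. Replace each offered probe by a distinct unoffered non-probe, priced to have the same weight. Choice probabilities are unchanged, and each replaced price rises by at least $1/2$. The new revenue is at most $R^*$, because $R^*$ is optimal over all real prices. So the probability of selling a probe is at most twice the regret of that period.

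By Hoeffding's inequality and $N\ge2K$, a catalog has fewer than $K$ non-probes with probability at most $e^{-N/8}\le9/m$. Now (16) gives

$$
\mathcal K\le2\vartheta^2\big(10T/m+2\mathcal R\big).
$$

If $\mathcal R\ge T/m$, then $\mathcal R\ge\sqrt{mT}$, because $T\ge m^3$. Otherwise $\mathcal K\le24/2500<1/72$, and Lemma 10 applies. In both cases $\mathcal R\ge c\sqrt{m_*T}$.

**Conclusion.** If $s_0=0$, case (i) suffices. Let $s_0\ge1$. If $N\ge8\log d$, then $m_*\ge c\min\{d,s_0N/K\}$, and the larger of (i) and (iii) is at least $c\sqrt{DT}$.

If $N<8\log d$, use (ii) for $s_0\ge16$ and (iii) for $s_0<16$. This gives $c\sqrt{\min\{s_0,d\}T}$, and $\min\{s_0,d\}\ge\min\{d,s_0N/K\}/(8\log d)$. Together with (i), we obtain $c\sqrt{DT/\log d}$.

In each case, some instance has regret at least the prior average. ∎

## Appendix D. Proof of Theorem 4

We argue by induction over episodes that, outside the failure events, the target satisfies (1) on $(n/2,n]$. For $n=n_0$, this holds by the warm-up.

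Suppose it holds at $n$, and write $\chi=\chi_1(n)$. Lemma 6, applied conditionally on $\mathcal F_{n/2}$, gives $\|\nu^{{\rm dc},(0)}-\nu^{(0)}\|_\infty\le\chi$ w.h.p. The projected estimate $\nu'$ therefore satisfies $\|\nu'-\nu^{(0)}\|_\infty\le5\chi$. This is at most $1/d$ by the choice of $n_0$. Self-exploration then gives (1) on $(n,2n]$, which completes the induction.

On light coordinates, Section A.3 shows that $|\nu^{\rm ag}_j-\nu^{(0)}_j|\le3\chi$. The projection leaves these coordinates unchanged. So $v=\nu'-\nu^{(0)}-\bar\xi$ equals $v^{\rm lt}$ there. On the at most $2s_0$ heavy coordinates, $|v_j|\le6\chi$. Hence

$$
\|v\|_1\le16s_0\chi,\qquad\|v\|_2\le\sqrt{\|v\|_1\|v\|_\infty}\le10\sqrt{s_0}\,\chi .
$$

The episode's covariates are independent of $\bar\xi$ and $v$. By Theorem 1 and Hölder's inequality, w.h.p. the table error in each period is $\lesssim\sqrt d\,\chi_H(n)+s_0\chi$. Under the sub-Gaussian condition, Markov's inequality replaces the second term by $\sigma\sqrt\ell\,\|v\|_2\lesssim\sigma\sqrt{s_0}\,\chi$, whenever this is smaller. Clipping does not increase the error.

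By (3), the regret of the episode is

$$
\lesssim\sqrt{dn/H}+\min\{s_0,\sigma\sqrt{s_0}\}\sqrt n+d^{5/2},
$$

where the minimum is read as $s_0$ without the sub-Gaussian condition. Summing over episodes and adding the warm-up proves the theorem. ∎

## References

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* 3.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.

Bekci, R. Y., Jasin, S. and Uichanco, J. (2026). Borrowing strength across stores: Transfer learning for choice-based revenue management. arXiv:2610.28708.

Chen, E., Chen, X. and Zhang, Y. (2026). Transfer learning for contextual joint assortment-pricing under cross-market heterogeneity. arXiv:2603.18114.

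Chu, W., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Erginbas, Y. E., Courtade, T. and Ramchandran, K. (2025). Online assortment and price optimization under contextual choice models. arXiv:2503.11819.

Flynn, H., Olkhovskaya, J. and Rognon-Vael, P. (2025). Sparse nonparametric contextual bandits. arXiv:2503.16382.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. arXiv:2011.04020.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

Jun, K.-S., Jain, L., Mason, B. and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.

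Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, L., Lu, Y. and Zhou, D. (2017). Provably optimal algorithms for generalized linear contextual bandits. *ICML*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Wang, R. (2012). Capacitated assortment and price optimization under the multinomial logit model. *Operations Research Letters* 40.

Xu, J. and Wang, Y.-X. (2024). Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.

Xu, K. and Bastani, H. (2021). Multitask learning and bandits via robust statistics. arXiv:2112.14233.

Zhang, M. and Luo, H. (2024). Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34.

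Zhang, Y., Chen, E. and Yan, Y. (2025). Transfer faster, price smarter: Minimax dynamic pricing under cross-market preference shift. arXiv:2505.17203.

Zhang, Y., Han, Y., Shan, H., Blanchet, J. and Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
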